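# ON THE CONVERGENCE OF THE KIEFER–WOLFOWITZ PROCEDURE WITH GAUSSIAN DIRECTIONS AND SLOWLY DECREASING GAINS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Kiefer–Wolfowitz procedure with Gaussian search directions is applied to a locally Lipschitz function on $R^m$ whose Lipschitz constant grows at most polynomially. The measurement errors have bounded moments of all orders and are conditionally uncorrelated with the current direction. Otherwise they may be arbitrarily dependent. Take gains $n^{-\alpha}$, $\alpha\le1$, and difference intervals $n^{-\kappa}$, $\kappa>0$. We show that, with probability one, a bounded run has convergent function values and only stationary cluster points, provided that

$$\alpha>2\kappa+\tfrac13\qquad\text{or}\qquad\alpha>(m+2)\kappa .$$

Neither a Sard condition nor square summable gains are needed. For $m\ge3$ and $2\kappa<\alpha<1$ this region is exact, apart from its boundary. Outside it, independent errors with time-varying variance can make a suitably started run climb and descend for ever. The example also disproves, for $m\ge4$, a convergence statement in Ljung (1975).

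AMS Classification No: 62L20

Keywords: Stochastic approximation, Kiefer–Wolfowitz procedure, Gaussian smoothing, Sard's theorem.

## 1. Introduction

The procedure of Kiefer and Wolfowitz (1952) minimizes a function $P$ from noisy measurements, using gains $\gamma_n$ and difference intervals $a_n$. The classical proof, Blum (1954), needs $\sum\gamma_na_n<\infty$ and $\sum(\gamma_n/a_n)^2<\infty$, which excludes slowly decreasing gains. As an application of his ODE method, Ljung (1975, Section 4) stated that these conditions can be replaced by

$$\sum(\gamma_n/a_n^2)^p<\infty,\qquad a_n\to0, \tag{1}$$

when $P$ is three times differentiable and the noise, which may be dependent, has $2p$ moments.

The ODE, however, controls the algorithm only over bounded time intervals. It does not prevent a slow climb along a connected set of stationary points on which $P$ is not constant. Such sets exist, see Whitney (1935) and Hurley (1995). Later work avoids this difficulty in two ways.

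The first is to assume enough structure for Sard's theorem. Ljung (1978), Benaïm (1999) and Mertikopoulos et al. (2020) use $m$ derivatives in dimension $m$, and Davis et al. (2020) use definability.

The second is to make the second order terms in the expansion of $P$ summable, as in Bertsekas and Tsitsiklis (2000). For Lipschitz functions this is done after smoothing, an approach discussed in Ermoliev et al. (1995) and Nesterov and Spokoiny (2017). With noisy measurements it requires $\sum\gamma_n^2/a_n^3<\infty$.

This paper determines what is needed when neither is assumed. For Gaussian directions, Lipschitz functions and the conditions of Section 3, (1) is sufficient if $p<3$. It is not sufficient if $p>3$ and $m\ge3$. Every $p$ is allowed if $a_n^2$ is replaced by $a_n^{m+2}$, and for $m\ge3$ no smaller power will do.

## 2. A Class of Algorithms

The coordinate procedure, which is the one Ljung considered, is

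$$x_{n+1}=x_n-\frac{\gamma_n}{a_n}\sum_{i=1}^m\big[P(x_n+a_ne_i)-P(x_n)+v_{n+1,i}\big]e_i , \tag{2}$$

where $e_i$ are the unit vectors and $v_{n+1,i}$ is the error in the measured difference. The procedure with Gaussian directions is

$$x_{n+1}=x_n-\frac{\gamma_n}{a_n}\big[P(x_n+a_nu_{n+1})-P(x_n)+v_{n+1}\big]u_{n+1}. \tag{3}$$

All variables are adapted to a filtration $\{\mathcal F_n\}$, and $u_{n+1}$ is standard normal in $R^m$ and independent of $\mathcal F_n$. The positive sequences $\gamma_n$ and $a_n$ are deterministic. Introduce

$$P_a(x)=E\,P(x+au_1),\qquad \theta_n=\gamma_n/a_n^2 .$$

Under condition (ii) below, the conditional mean of the step in (3) is $-\gamma_n\nabla P_{a_n}(x_n)$.

A point is called *stationary* if its Clarke subdifferential contains $0$. For continuously differentiable $P$ this means $\nabla P=0$. For noninteger $r$, $C^r$ denotes the usual Hölder class.

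## 3. Convergence Theorems

**Theorem 1.** *Consider algorithm (3), and assume that*

*(i) $|P(x)-P(y)|\le C(1+|x|+|y|)^C|x-y|$ for some $C$;*

*(ii) $\sup_nE|v_n|^q<\infty$ for every $q$, and $E[u_{n+1}v_{n+1}\mid\mathcal F_n]=0$;*

*(iii) $a_n$ is nonincreasing and tends to zero, $\inf_n n\gamma_n>0$, and one of the following holds:*

$$\gamma_n/a_n^2=O(n^{-\beta})\quad\text{for some }\beta>1/3, \tag{4}$$

$$\gamma_n/a_n^{m+2}=O(n^{-\beta})\quad\text{for some }\beta>0. \tag{5}$$

*Then, with probability one, if $\{x_n\}$ is bounded, $P(x_n)$ converges and every cluster point of $\{x_n\}$ is stationary.*

*Suppose also that $P(x)<\sup P$ for all $x$ and that $P(x)\to\sup P$ as $|x|\to\infty$. Then, with probability one, $\{x_n\}$ is either bounded or tends to infinity.*

**Theorem 2.** *Let $m\ge3$, $\gamma_n=n^{-\alpha}$ and $a_n=n^{-\kappa}$, where $0<2\kappa<\alpha<1$ and*

$$\alpha<2\kappa+\tfrac13,\qquad \alpha<(m+2)\kappa. \tag{6}$$

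*For each of the algorithms (2) and (3) there exist*

- *a Lipschitz function $P$ that tends to infinity with $|x|$ and is of class $C^r$ for some $r>\max(1,\alpha/\kappa-2)$, and*
- *independent zero mean errors with bounded moments of all orders, independent of the directions,*

*with the following property. For every $\eta>0$ there are a starting index and a starting point such that, with probability at least $1-\eta$, the sequence $\{x_n\}$ is bounded, every number in $[0,1]$ is a cluster point of $P(x_n)$, and $\limsup|\nabla P(x_n)|>0$.*

Both theorems are proved in the appendix. The following picture explains the exponents.

The number $\theta_n$ acts as a temperature. On a cell slightly smaller than $a_n$, the function $P_{a_n}$ is practically a polynomial, and noise cannot lift the estimate by much more than $\theta_n$ within the cell. Crossing a cell without descending takes about $\theta_n^{-2}$ steps. The gain per step is therefore about $\theta_n^3$, which leads to (4). There are only about $a_n^{-m}$ cells, and no cell can be used for climbing repeatedly. The total gain is therefore also at most about $\theta_na_n^{-m}$, which leads to (5).

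The difficulty is that these statements must hold however steep the polynomials are. They are made precise in Lemmas A.3 and A.4, whose constants do not depend on the coefficients.

Several ideas in the proofs come from elsewhere. Counting critical values through Taylor polynomials is due to Yomdin (1983). Lipschitz vector fields along strata go back to Mostowski (1985). Stratifications are applied to subgradient methods in Davis et al. (2020), and quantitatively in Lai and Song (2025) and Chzhen and Schechtman (2026). The integral estimate (A.3) follows Young (1936). The counterexample combines Whitney's arc with the temperature ratchet of Reimann et al. (1996). Related pathologies of the deterministic subgradient method are given in Ríos-Zertuche (2022).

## 4. Applications

*Condition (1).* If $\theta_n$ is nonincreasing, (4) says exactly that $\sum\theta_n^p<\infty$ for some $p<3$. Conversely, let $p>3$, $m\ge3$ and $1\le r<m$. Choose

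$$1/p<\alpha-2\kappa<1/3,\qquad r<\alpha/\kappa-2<m.$$

Then (1) holds, and Theorem 2 gives a counterexample of class $C^r$.

For instance, take $m=4$, $\gamma_n=n^{-1/2}$ and $a_n=n^{-1/11}$. Then (1) holds with $p=4$, and procedure (2) fails for a three times continuously differentiable function. The errors belong to the class allowed in Ljung (1975), so the statement made there needs an additional assumption.

*Slowly decreasing gains.* If $\gamma_n/a_n^{m+2}$ is nonincreasing, (5) says exactly that

$$\sum(\gamma_n/a_n^{m+2})^p<\infty\quad\text{for some }p.$$

Thus every gain $n^{-\alpha}$, $0<\alpha\le1$, can be used in (3), with $\kappa<\alpha/(m+2)$. The choice $a_n=1/\log(n+1)$ works for all these gains in all dimensions. By comparison, $\sum\gamma_n^2/a_n^3<\infty$ means $2\alpha-3\kappa>1$. This forces $\alpha>1/2$, and for $\alpha\le1$ it implies (4).

*Dependent errors.* The second part of (ii) holds whenever $u_{n+1}$ is independent of the pair $(\mathcal F_n,v_{n+1})$. The errors may then be biased, have long memory, or come from a dynamical system driven by the past estimates. This advantage of random directions is well known, see Granichin (2002).

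*Coordinate differences.* Theorem 1 does not hold for (2). Let $P(x)=|x_1-x_2|+|x|^2/2$ on $R^2$, and start on the diagonal with no noise. The estimates tend to $(-1,-1)$, although the only stationary point is the origin.

## 5. Conclusions

With Gaussian directions, the Kiefer–Wolfowitz procedure approaches the stationary set of a general Lipschitz function under dependent noise and with gains that decrease like an arbitrarily small power. For power sequences with $2\kappa<\alpha<1$ and $m\ge3$, conditions (4) and (5) describe the whole region of convergence, up to its boundary.

The boundary itself is not decided here. The errors in Theorem 2 have time-varying variance, and the region may be larger for identically distributed errors. Theorem 1 asserts stationarity of the cluster points, and not that they are local minima or that there is only one.

## Appendix

### Proof of Theorem 1

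Constants $c,C>0$ may change from line to line. A semialgebraic set or function has *bounded complexity* if the number and degrees of the polynomials describing it are bounded, whatever their coefficients. We use $C^1$ cell decomposition, piecewise monotonicity and semialgebraic choice, all of which preserve bounded complexity. See van den Dries (1998).

We also use Theorem 1.1 of Fefferman and Shvartsman (2018):

**Finiteness principle.** *Let a compact convex set $K(x)\subset R^m$ be given for each point $x$ of a metric space. Suppose that every subset of at most $2^m$ points has an $L$-Lipschitz selection $V(x)\in K(x)$. Then the whole space has a $C_mL$-Lipschitz selection, where $C_m$ depends only on $m$.*

**Lemma A.1.** *Let $g$ be a semialgebraic function of bounded complexity on an interval. Then*

*(a) $\int|g'|\le C\sup|g|$;*

*(b) the set where $|g'|>L|g|$ has measure at most $C/L$.*

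*Proof.* Part (a) follows from piecewise monotonicity.

Up to finitely many points, the set in (b) consists of a bounded number of intervals on which $g$ is $C^1$ and nonzero. Let $J$ be a bounded interval inside one of them. The function satisfies a nontrivial equation $\sum_iq_i(\sigma)g(\sigma)^i=0$ with bounded degrees. Choose a subinterval $J'$ of length $c|J|$ at distance at least $c|J|$ from all complex roots of the nonzero $q_i$. On $J'$ each nonzero $|q_i|$ varies by a bounded factor.

At every point of $J'$ the two largest terms of the equation are comparable. Hence $\log|g|$ stays within a bounded distance of a set with a bounded number of elements. Being continuous, it has bounded oscillation on $J'$. This oscillation is at least $L|J'|$, so $|J|\le C/L$. ∎

Fix a free ultrafilter on the positive integers. In the next two lemmas, limits of sequences indexed by $n$ or $L$, and the words "for most $n$", refer to it.

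Let $f_n$ be polynomials on $R^m$ of degree at most $k$. Call $\tau\in R^{m+1}$ *admissible* at $z\in R^{m+1}$ if for every $\varepsilon>0$ there are a neighbourhood $O$ of $z$ and a number $L$ with the following property. For most $n$, the set $\{x:(x,f_n(x))\in O\}$ carries an $L$-Lipschitz vector field $V$ with

$$|(V,\;V\cdot\nabla f_n)-\tau|\le\varepsilon. \tag{A.1}$$

**Lemma A.2.** *There is a countable family of semialgebraic $C^1$ cells such that every $z\in R^{m+1}$ lies in one of them whose tangent vectors at $z$ are all admissible at $z$.*

*Proof.* It suffices to show that, in a cell $M$ of dimension $j\ge1$, the points with an inadmissible tangent vector lie in countably many semialgebraic sets of lower dimension. One then starts with $M=R^{m+1}$, decomposes the exceptional sets into cells, and repeats.

Let $\chi:\Omega\to M$ be a semialgebraic $C^1$ parametrization, with $\Omega\subset R^j$ open. Fix rational $\varepsilon$, $\tau$ and $e\ne0$, and a closed rational cube $\Omega'\subset\Omega$ on which $|D\chi\,e-\tau|\le\varepsilon/2$. There are countably many such choices. By density it is enough to obtain (A.1) near $\chi(y)$ for all $y\in\Omega'$ outside the zero set of a nonzero polynomial.

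For an integer $L\ge1$, let $B_{n,L}$ be the set of $y\in\Omega'$ for which there are points $x_1,\dots,x_{2^m}$, not necessarily distinct, with

$$|(x_i,f_n(x_i))-\chi(y)|\le1/L,$$

on which no $L$-Lipschitz field satisfies (A.1). The complexity of $B_{n,L}$ is bounded independently of $n$ and $L$.

Suppose that $B_{n,L}$ contains a segment $y+\sigma e$, $0\le\sigma\le l$. Choose the points $x_i(\sigma)$ semialgebraically. Apply Lemma A.1(a) to the coordinates of $(x_i,f_n(x_i))-\chi(y+\sigma e)$, and Lemma A.1(b) to those of $x_i-x_{i'}$. For $\sigma$ outside a set of measure $C/L$, the field $V(x_i)=dx_i/d\sigma$ is then well defined, is $L$-Lipschitz, and satisfies (A.1). No such field exists, so $l\le C/L$.

Every point of $B_{n,L}$ is thus within $C/L$ of its boundary. The boundary lies in the zero set of a polynomial $q_{n,L}$ of bounded degree, whose coefficient vector we normalize to length one. Therefore $|q_{n,L}|\le C/L$ on $B_{n,L}$.

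The polynomial $q=\lim_L\lim_nq_{n,L}$ is nonzero. If $q(y)\ne0$, there is an $L$ such that $y\notin B_{n,L}$ for most $n$. The finiteness principle now gives the required fields. ∎

Let $1/2<H<1$ and $\lambda=2H-1$. Write $[w]$ for the Hölder seminorm of order $H$.

**Lemma A.3.** *Let $f$ be a polynomial on $R^m$ of degree at most $k$. Let $x(t)$ be continuous on a compact interval, and put $w(t)=x(t)+\int^t\nabla f(x(s))\,ds$. Then for $s<t$*

$$f(x(t))-f(x(s))+\frac{|x(t)-x(s)|^2}{2(t-s)}\le K(t-s)^\lambda \tag{A.2}$$

*with $K=C[w]^2$, where $C$ depends only on $m$, $k$ and $H$.*

*Proof.* Assume $[w]<\infty$. Put $g=f\circ x$ and $y=x-w$, so that $\dot y=-\nabla f(x)$. Since $x$ and $g$ are $H$-Hölder, (A.2) holds with some finite $K$.

*An integral estimate.* Suppose that (A.2) holds with $K\ge[w]^2$, and let $V$ be $L$-Lipschitz on $x([s,t])$. With $h=t-s$ we claim that

$$\Big|\int_s^tV(x)\cdot\nabla f(x)+V(x(s))\cdot(y(t)-y(s))\Big|\le CLh\big(|g(t)-g(s)|+Kh^\lambda\big). \tag{A.3}$$

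Divide $[s,t]$ into $2^j$ equal parts. Summing (A.2) over them gives

$$\sum|\Delta x|^2+\sum|\Delta y|^2\le C2^{-j\lambda}h\big(|g(t)-g(s)|+Kh^\lambda\big).$$

Successive dyadic Riemann sums for $\int V(x)\cdot dy$ differ by at most $L$ times this quantity. Summation over $j$ proves (A.3).

*Rescaling.* Suppose that the lemma is false. Then there are $f_n,x_n$ whose least constants satisfy $K_n>n[w_n]^2$. Restrict $x_n$ to an interval on which the left side of (A.2) is at least half the right side.

The substitution $x\mapsto x(T\,\cdot)/l$, $f\mapsto Tl^{-2}f(l\,\cdot)$ multiplies both $K$ and $[w]^2$ by $T^{2H}/l^2$. We may therefore assume that the interval is $[0,1]$, that $x_n(0)=0$ and $g_n(0)=0$, and that $K_n+|x_n(1)|^2=1$. Then (A.2) holds with $K=1$, $[w_n]\to0$, and

$$g_n(1)+|x_n(1)|^2\ge1/2. \tag{A.4}$$

It follows from (A.2) and (A.4) that $|g_n|\le2$ and that the $x_n$ are equicontinuous. Let $z=(x,g)$ be the pointwise limit of $(x_n,g_n)$. Then $x$ is continuous, and $g(t)-g(s)\le(t-s)^\lambda$ for $s<t$. Hence $g$ has one-sided limits everywhere and at most countably many discontinuities.

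*The limit path.* Let $s$ be a continuity point of $g$, and let $(\xi,\eta)\in R^m\times R$ be admissible at $z(s)$. Fix $\varepsilon$, with its neighbourhood $O$ and constant $L$. If $t>s$ is close to $s$, then (A.2) shows that $(x_n,g_n)([s,t])\subset O$ for most $n$. Passing to the limit in (A.3) gives

$$|\xi\cdot(x(t)-x(s))+\eta h|\le\varepsilon\big(|x(t)-x(s)|+h\big)+CLh\big(|g(t)-g(s)|+h^\lambda\big).$$

Since $\varepsilon$ is arbitrary,

$$\xi\cdot(x(t)-x(s))+\eta h=o\big(|x(t)-x(s)|+h\big)\quad\text{as }t\downarrow s. \tag{A.5}$$

For each cell $M$ of Lemma A.2, only countably many points of $\{t:z(t)\in M\}$ are isolated from the right. Thus, for all but countably many $s\in[0,1)$, there are a cell $M$ containing $z(s)$ and times $t_i\downarrow s$ such that $z(t_i)\in M$ and (A.5) holds for all tangent vectors of $M$ at $z(s)$. The cell $M$ is a graph or a band over a cell $M'\subset R^m$.

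Along a subsequence, the vectors $(x(t_i)-x(s),\,t_i-s)$, normalized to length one, converge to some $(d,d_0)$, with $d$ tangent to $M'$. By (A.5), $\xi\cdot d+\eta d_0=0$ for every tangent vector $(\xi,\eta)$ of $M$.

Some tangent vector has the form $(d,\eta)$, and for it $|d|^2+\eta d_0=0$. Hence $d_0>0$. It follows that $(0,1)$ is not tangent, so $M$ is the graph of a $C^1$ function. Along the subsequence, the difference quotients of $x$ therefore tend to $\bar d=d/d_0$, and those of $g$ tend to $\eta/d_0=-|\bar d|^2$.

Now fix $\xi\in R^m$ and $\varepsilon>0$, and put

$$\psi(t)=g(t)+2\xi\cdot x(t)-(|\xi|^2+\varepsilon)t.$$

Outside a countable set, the lower right derivative of $\psi$ is at most $-|\bar d-\xi|^2-\varepsilon<0$.

Suppose that $\psi(1)>\psi(0)$. For $c$ strictly between these values let $s_c=\sup\{t:\psi(t)\le c\}$. Since $\psi$ has no upward jumps, $\psi(s_c)=c$, and the lower right derivative at $s_c$ is nonnegative. There are uncountably many points $s_c$, which is impossible.

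Thus $\psi(1)\le\psi(0)=0$. Taking $\xi=x(1)$ and letting $\varepsilon\to0$ gives $g(1)+|x(1)|^2\le0$, contrary to (A.4). ∎

The next lemma shows that only few levels can be crossed upwards, even when the polynomial is being lowered continually.

**Lemma A.4.** *Let $D\subset R^m$ be a ball of radius 2 and $I$ an interval. Let $f(x,b)$ be a polynomial of degree at most $k$ with $\partial_bf\ge0$ on $D\times I$. Call $(b,c)$ regular if the set $\{x\in D:|f(x,b)-c|\le1\}$ carries a $C_m$-Lipschitz field $V$ with*

$$|V|\le1,\qquad V\cdot\nabla_xf(x,b)\ge1/2. \tag{A.6}$$

*Let $b(c)\in I$ be any nonincreasing function on a subset of $R$. Then the set of $c$ for which $(b(c),c)$ is not regular has outer measure at most $C(m,k)$.*

*Proof.* Let $B$ be the set of $(b,c)\in I\times R$ for which some $2^m$ points of the set in question carry no 1-Lipschitz field satisfying (A.6). It has bounded complexity. By the finiteness principle it contains all pairs that are not regular.

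First let $b(c)$ be nonincreasing and semialgebraic of bounded complexity on an interval $J$, with graph in $B$. Choose the points $x_i(c)$ semialgebraically. By Lemma A.1, outside a set of bounded measure,

$$|x_i'|\le1,\qquad|x_i'-x_j'|\le|x_i-x_j|,\qquad\frac d{dc}f(x_i(c),b(c))\ge\frac12 .$$

Since $\partial_bf\cdot b'\le0$, the field $V(x_i)=x_i'$ would then satisfy (A.6). Hence $|J|\le C$.

In particular, intervals in $B$ with $b$ fixed have bounded length. By cell decomposition, $B$ lies within distance $C$, in the $c$ direction, of a bounded number of graphs $c=\varphi(b)$ contained in $B$. We may take each $\varphi$ to be continuous and either nondecreasing or strictly decreasing.

A strictly decreasing $\varphi$ has a range of bounded length, by the first part applied to its inverse. Now let $\varphi$ be nondecreasing and let $b(\cdot)$ be an arbitrary nonincreasing function. If $c<c'$ both give points within $C$ of the graph, then

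$$c'\le\varphi(b(c'))+C\le\varphi(b(c))+C\le c+2C.$$

Each graph therefore accounts for a set of $c$ of bounded diameter. ∎

We now turn to the algorithm.

*Step 1. Scales.* Fix an integer $R$. For $|x|\le R+2$ and $0<b\le1$, differentiation of the Gaussian kernel and (i) show that the derivatives of $P_b(x)$ of order $i\ge1$ in $(x,b)$ are $O(b^{1-i})$. Choose $C_0$ so that

$$F(x,b)=P_b(x)+C_0b$$

satisfies $\partial_bF\ge1$ there. Note that $|F(x,b)-P(x)|\le Cb$.

An *epoch* is a maximal set of indices with $N\le n<2N$ and $a/2<a_n\le a$, where $N$ and $a$ are powers of two. By (iii), $a_n^2\ge c/n$, so there are $O(\log N)$ epochs for each $N$.

In an epoch $\theta_n\le\theta$, where $\theta=CN^{-\beta}$ under (4) and $\theta=CN^{-\beta}a^m$ under (5). In both cases

$$\theta\ge c/N,\qquad \theta/a\le CN^{-c}. \tag{A.7}$$

Under (4) the second bound follows from $a^2\ge\gamma_n/\theta\ge cN^{\beta-1}$.

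Fix $\varepsilon>0$, small in terms of $\beta$ and $m$, and put

$$\mathcal E=N^{4\varepsilon}\theta,\qquad\delta=N^{-\varepsilon}a,\qquad T=\delta^2/\mathcal E,\qquad H=\tfrac12+\tfrac\varepsilon4 .$$

*Step 2. The noise.* Let $t_n=\sum_{i<n}\gamma_i$. When $|x_n|\le R$, write

$$x_{n+1}=x_n-\gamma_n\nabla P_{a_n}(x_n)+\gamma_n\xi_{n+1},$$

and otherwise put $\xi_{n+1}=0$. By (i) and (ii), the $\xi_{n+1}$ are martingale differences with $L^q$ norms at most $C_q/a_n$. Burkholder's inequality bounds the $L^q$ norm of $\sum_{n\le i<l}\gamma_i\xi_{i+1}$, within an epoch, by $C_q(\theta(t_l-t_n))^{1/2}$.

Take $q$ large and apply the Borel–Cantelli lemma. With probability one, for all large $N$ and all such sums,

$$\Big|\sum_{n\le i<l}\gamma_i\xi_{i+1}\Big|\le N^\varepsilon\big(\theta(t_l-t_n)\big)^{1/2}. \tag{A.8}$$

The same holds with $\xi_{i+1}$ replaced by $\nabla P_{a_i}(x_i)\cdot\xi_{i+1}$.

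Fix a realization with these properties for every $R$. Consider a stretch of a late epoch during which $|x_n|\le R$. On it,

$$|x_{n+1}-x_n|\le CN^\varepsilon(\theta\gamma_n)^{1/2}\le CN^\varepsilon\theta a. \tag{A.9}$$

Let $x(t)$ be the linear interpolation of the estimates, and let $a(t)=a_n$ on $[t_n,t_{n+1})$.

*Step 3. A local inequality.* Cover $\{|x|\le R+1\}$ by $O(\delta^{-m})$ balls of radius $\delta/2$, and enlarge them to balls $D$ of radius $2\delta$. Divide $(a/2,a]$ into $O(N^\varepsilon)$ intervals $I$ of length at most $\delta$.

On each box $D\times I$, approximate $F$ by a Taylor polynomial of a fixed degree $k\ge2/\varepsilon$. The errors in the value and in the first derivatives are $O(N^{-2})$. In particular, the polynomial is increasing in $b$.

In Steps 3 and 4 we measure $x$ in units of $\delta$, time in units of $T$, and function values in units of $\mathcal E$. This preserves the gradient equation. Let $f(x,b)$ be the rescaled polynomial of a box, and let $U(t)$ be the rescaled value of $F(x(t),a(t))$. The function $U$ is right continuous and has only downward jumps.

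Suppose that during a time interval of length at most one the path stays in $D$ and $|a(t)-b|\le\mathcal E$, where $b\in I$. Define $w$ as in Lemma A.3, with the polynomial $f(\cdot,b)$. Then

$$[w]\to0\quad\text{uniformly as }N\to\infty. \tag{A.10}$$

Indeed, in the new units (A.8) bounds the noise increment over a time $h$ between grid points by $N^{-\varepsilon}h^{1/2}$. Since $T\le CN$, such times satisfy $h\ge cN^{-2}$. The interpolated noise thus has seminorm $O(N^{-\varepsilon/2})$.

The rest of $w$ is the integral of the difference between $\nabla_xf(x(t),b)$ and the rescaled $\nabla P_{a_n}(x_n)$. By (A.7) and (A.9), this difference is at most

$$C\,\frac\delta{\mathcal E}\Big(N^{-2}+N^\varepsilon\theta+\frac{\mathcal E}a\Big)=o(1).$$

This proves (A.10).

A *block* starting at $s$ ends at the first $t$ for which

$$t-s=1,\qquad\text{or}\qquad|x(t)-x(s)|=1,\qquad\text{or}\qquad a(s)-a(t)\ge\mathcal E.$$

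In the last two cases we call the block *short*. Apply Lemma A.3 with $b=a(s)$, and use $\partial_bF\ge1$. For every $t$ in the block, including its end,

$$U(t)-U(s)+\frac{|x(t)-x(s)|^2}{2(t-s)}+\frac{a(s)-a(t)}{\mathcal E}\le\omega, \tag{A.11}$$

where $\omega\to0$ as $N\to\infty$.

A short block lowers $U$ by at least $1/2-\omega$. On any time interval of length at most one, $U$ therefore rises by at most $\omega$. If the first block is short and ends within that interval, the net change is negative.

*Step 4. The rise during an epoch.* Assume first (4). The epoch lasts at most $N\theta a^2/T=N^{1+6\varepsilon}\theta^2$ time units. By Step 3 the rise of $F$ is at most

$$\mathcal E+N^{1+10\varepsilon}\theta^3\le CN^{-c}.$$

Assume next (5). Let $s_0$ be the beginning of the stretch, and take any level $c$ with $U(s_0)+1<c<\sup U$. Put

$$t_c=\inf\{t\ge s_0:U(t)>c\},\qquad b(c)=a(t_c).$$

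Then $U(t_c)=c$ and $t_c>s_0+1$, and $b(c)$ is nonincreasing in $c$.

Since $U(t_c-1)\le U(t_c)$, the interval $[t_c-1,t_c]$ is a single block and is not short. On it $c-\omega\le U\le c$. By (A.11), the net changes of $x$ and of $a(t)/\mathcal E$ over the block are $o(1)$. Choose a box such that $D$ contains the path during the block and $I$ contains $b(c)$. Then $f(x(t),b(c))=c+o(1)$ throughout the block.

Suppose that $(b(c),c)$ were regular for this box, with field $V$. Lemma A.3, (A.3) and (A.10) would give

$$\frac12\le\int_{t_c-1}^{t_c}V\cdot\nabla_xf\,dt=o(1),$$

which is impossible for large $N$. Every such level is thus exceptional, in the sense of Lemma A.4, for at least one box. There are $O(N^\varepsilon\delta^{-m})$ boxes, so the rise of $F$ is at most

$$C\mathcal EN^\varepsilon\delta^{-m}=CN^{(m+5)\varepsilon}\theta a^{-m}\le CN^{-c}.$$

*Step 5. Conclusion.* Return to the original units, and sum over the epochs. Between epochs $F$ can only jump downwards. For large $n$ we obtain

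$$F(x_l,a_l)\le F(x_n,a_n)+Cn^{-c}\quad\text{if } |x_i|\le R\text{ for }n\le i<l. \tag{A.12}$$

If $\{x_n\}$ is bounded, take $R$ larger than its bound. Then $F(x_n,a_n)$ converges by (A.12), and so does $P(x_n)$.

Suppose that a cluster point $\bar x$ is not stationary. By upper semicontinuity of the Clarke subdifferential, there is a unit vector $e$ with $e\cdot\nabla P\ge2c$ almost everywhere near $\bar x$. Hence $|\nabla P_b|\ge c$ on a ball around $\bar x$ for small $b$. The sums in (A.8), taken over a bounded time interval and added over the epochs, tend to zero. After a late and close visit to $\bar x$, the path therefore stays in the ball for a fixed time $h>0$.

Taylor's formula, (A.7) and (A.9) give

$$F(x_{n+1},a_{n+1})-F(x_n,a_n)\le-\gamma_n|\nabla P_{a_n}(x_n)|^2+\gamma_n\nabla P_{a_n}(x_n)\cdot\xi_{n+1}+o(\gamma_n).$$

So $F$ falls by at least $c^2h-o(1)$ after each such visit. This contradicts its convergence.

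Finally, make the additional assumption of the theorem, and suppose that $x_n$ visits a compact set infinitely often. Choose $R$ so that, outside the ball of radius $R$, $P$ exceeds its maximum on that set by a fixed amount. By (A.9) and (A.12), the sequence cannot leave this ball after a sufficiently late visit. ∎

### Proof of Theorem 2

We first construct a track that repeatedly goes up a Whitney arc and down an ordinary slope. The notation $A\asymp B$ means that $A/B$ lies between two positive constants.

**Lemma A.5.** *Let $m\ge3$, let $\nu\in(1,m)$ be a noninteger, and put $\rho=2^{-m/\nu}$. There are a compactly supported $\Phi\in C^\nu$, a unit segment $S$ parallel to $e_1$, and a bounded smooth simple curve $\Gamma$, made of consecutive laps $\Gamma_1,\Gamma_2,\dots$, with the following properties. On $\Gamma_j$ put $\delta=\rho^j$.*

*(a) The length of $\Gamma_j$ is $\asymp\delta^{1-\nu}$. The $i$-th derivative of $\Gamma$ with respect to arc length is $O(\delta^{1-i})$. The tube of radius $c\delta$ around $\Gamma$ is embedded and does not meet $S$.*

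*(b) Near $S$ we have $\Phi=\varphi(z)$, where $z$ is the coordinate along $S$. Here $\varphi=1$ for $z\le0$, $\varphi=0$ for $z\ge1$, and $-\varphi'$ is proportional to $(z(1-z))^{\nu-1}$ in between. Each lap runs parallel to $S$ at distance $O(\delta)$, in the direction of increasing $z$. This part of the lap is called its slide.*

*(c) $|\nabla\Phi|\le C\delta^{\nu-1}$ within distance $\delta$ of the rest of $\Gamma_j$.*

*Proof.* Let $Q=[0,1]^m$ and $M=2^m$. Since $\rho<1/2$, there are homotheties $h_1,\dots,h_M$ of ratio $\rho$ that map $Q$ onto disjoint cubes in its interior. Let $q^-$ and $q^+$ be the centres of the faces $x_1=0$ and $x_1=1$.

In the space between the cubes choose disjoint smooth arcs $W_0,\dots,W_M$. They join $q^-$ to $h_1q^-$, then $h_iq^+$ to $h_{i+1}q^-$, and finally $h_Mq^+$ to $q^+$. Choose also an arc $W_*$ from $q^+$ to $q^-$ outside $Q$, containing $S$ inside a longer straight piece. All arcs have direction $e_1$ near their ends.

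Since $m\ge3$, general position allows us to assume that no tangent is parallel to $e_2$. For small $\eta$, the ribbons $W+te_2$, $0\le t\le\eta$, are then embedded and disjoint, and meet the boundaries of the cubes only at their ends.

Choose one more smooth arc $B$ in $Q$, from $q^-+\eta e_2$ to $q^++\eta e_2$, with direction $e_1$ near its ends. By keeping close to the boundary of $Q$, it can avoid the small cubes and the parts $t\le\rho\eta$ of the ribbons.

Inside $Q$, the lap $\Gamma_j$ consists of

- the images of $W_0,\dots,W_M$ under compositions of fewer than $j$ homotheties, all translated by $\eta\rho^je_2$, and
- the images of $B$ under compositions of exactly $j$ homotheties.

It returns along $W_*+\eta\rho^{j+\psi}e_2$, where $\psi$ increases smoothly from 0 to 1 on a fixed part of $W_*$ away from $S$.

The pieces join smoothly, and the length is $\asymp(M\rho)^j=\delta^{1-\nu}$. After rescaling, every cube of generation $l\ge1$ shows the same picture between its subcubes: the arc $B$ and the translates of the $W_i$ by $\eta\rho e_2,\eta\rho^2e_2,\dots$. This gives the derivative bounds and the separation in (a).

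Let $Z$ be the closure of the union of all untranslated images of the $W_i$, together with $W_*$ minus the interior of $S$. Define $\Phi$ on $Z$ as follows. It equals $i/M$ on $W_i$, it satisfies $\Phi(h_ix)=(i-1+\Phi(x))/M$ for $x\in Z\cap Q$, and on $W_*$ it equals 1 before $S$ and 0 after $S$.

Consider two points of $Z$ whose smallest common cube has generation $l$. Their values differ by at most $M^{-l}=\rho^{\nu l}$. If the values differ at all, the points are at least $c\rho^l$ apart, because $\Phi$ is constant on $Z$ near each junction. The same applies with $l=0$ to points outside $Q$. Hence $|\Phi(x)-\Phi(y)|\le C|x-y|^\nu$ on $Z$.

By Whitney's extension theorem (Stein 1970, Chapter VI), a function with this property has a $C^\nu$ extension whose derivatives of orders $1,\dots,\lfloor\nu\rfloor$ vanish on $Z$. Use smooth cutoffs to replace it by $\varphi(z)$ near $S$ and by zero far away. This does not change the values or derivatives on $Z$. Thus $|\nabla\Phi|\le C\operatorname{dist}(\cdot,Z)^{\nu-1}$, and (b) and (c) follow. ∎

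*Step 1. Parameters.* Put $\beta=\alpha-2\kappa$, so that $\theta_n=n^{-\beta}$, and put $\nu_0=\max(1,\beta/\kappa)$. By (6) and $\alpha<1$,

$$\nu_0<m,\qquad\alpha+2\beta(1-1/\nu_0)<1.$$

Choose a noninteger $\nu<m$ slightly above $\nu_0$, and then $\zeta$ slightly above $\beta$, so that

$$\zeta<\alpha,\qquad\zeta/\nu<\kappa,\qquad\alpha+2\zeta(1-1/\nu)<1.$$

Time is divided into cycles. Cycle $k$ begins at $n=\lceil k^{1/\zeta}\rceil$, and its sum of gains is $\tau\asymp n^{1-\zeta-\alpha}$. During this cycle the estimate will be on a lap with $\delta\asymp k^{-1/\nu}$.

Write $\mathcal E=\delta^\nu$, and drop the index from $a_n$, $\gamma_n$ and $\theta_n$. For such $\delta$, the ratios

$$\frac a\delta,\qquad\frac{\mathcal E}\theta,\qquad\frac\gamma{\mathcal E},\qquad\frac{\mathcal E}\delta,\qquad\frac{\delta^2}{\mathcal E\tau} \tag{A.13}$$

are all $O(n^{-c})$. Choose $\varepsilon>0$ so small that they are $O(\delta^{10\varepsilon})$ and that $(\nu-\varepsilon)/(1+2\varepsilon)>\nu_0$. Put

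$$A=\mathcal E\delta^{-\varepsilon},\qquad \ell=\delta^{1+\varepsilon},\qquad w=\delta^{1+2\varepsilon},\qquad R_*=\delta^{2+\varepsilon}.$$

The numbers $A$ and $w$ will be the height and width of small barriers on the track, and are computed from the local value of $\delta$. The numbers $\ell$ and $R_*$ are computed from $\delta=k^{-1/\nu}$.

*Step 2. The function.* In the tube, let $s(x)$ be the arc length of the nearest point of $\Gamma$, and let $R(x)$ be the squared distance to $\Gamma$. Then

$$\nabla s\cdot\nabla R=0,\quad|\nabla R|^2=4R,\quad|\nabla s|=1+O(\sqrt R/\delta),\quad|\nabla^2s|\le C/\delta,\quad|\nabla^2R|\le C.$$

Interpolate $\delta$ smoothly between the laps. Call the part of a slide where $|\varphi'|\ge A/\delta$ *steep*. Place *marks* along $\Gamma$ at distances $\asymp\delta$. The marks outside the steep parts are called *stations*. Since $\nu>1$, each lap has $\asymp\delta^{-\nu}$ marks and $\asymp\delta^{-\nu}$ stations.

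Choose a smooth saw-tooth function $Y(s)$, with $|Y^{(i)}|\le C_iAw^{-i}$ for $i\ge0$, such that

- $Y'\ge cA/w$ within $w/2$ of a station;
- at distance more than $w$ from the stations, $Y'\le0$ on the steep parts and $Y'\le-cA/\delta$ elsewhere.

Define

$$P=\Phi+\chi(R/\delta^2)\,\big(Y(s)+AR/\delta^2\big)+P_\infty .$$

Here $\chi$ is a smooth cutoff that equals one near zero and confines the middle term to the tube. The smooth function $P_\infty$ vanishes on a large ball containing the construction and equals $|x|$ far away.

The derivatives of order $i$ of the middle term are $O(Aw^{-i})$. Take a noninteger $r$ with $\nu_0<r<(\nu-\varepsilon)/(1+2\varepsilon)$. A partition of unity in $s$ splits this term into pieces with bounded overlap whose $C^r$ norms tend to zero. Hence $P\in C^r$, $P$ is Lipschitz, and $P$ and $\nabla P$ agree with $\Phi$ and $\nabla\Phi$ on $S$.

*Step 3. The errors.* Each cycle begins with a *burst*, whose length is chosen so that $\sum(\gamma_n/a_n)^2\asymp\ell^2$ over it. This is possible because $\gamma/a=\theta a=o(\ell)$. The sum of gains in a burst is $\asymp\ell^2/\theta=o(\tau)$. The rest of the cycle is *quiet*.

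In quiet steps the errors are zero. In bursts they are independent random signs for (3), and independent standard normal variables for (2). In both cases the errors of a burst contribute a centred normal displacement with covariance $\asymp\ell^2I$.

Start at the beginning of a late cycle $k_0$, at a station with $\delta^{-\nu}\asymp k_0$. With probability tending to one as $k_0\to\infty$, all normal vectors used satisfy $|u_n|\le\log n$, and likewise for the errors in (2). We may truncate them accordingly, which changes the conditional means by less than any power of $1/n$.

Below, $\lesssim$ denotes an inequality up to a power of $\log n$. Stop the process if $R>R_*$, or if the local value of $\delta^{-\nu}/k$ leaves $[1/\log k,\log k]$. We show that, with probability tending to one, it is never stopped.

*Step 4. Drift and fluctuations.* Write the conditional mean step as $-\gamma G$. For both algorithms, each component of $G$ is, up to a negligible error, an average of that component of $\nabla P$ over points within $a\log n$ of $x_n$.

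This averaging changes the gradient of the middle term of $P$ by $\lesssim aA/w^2$, which is $o(\mathcal E/\delta)$. Off the slides, $\Phi$ contributes $O(\mathcal E/\delta)$ to $G$. On a slide, its contribution to $-G$ points forward along the track, and on the steep part it is comparable to $|\varphi'|$. Consequently, until the process is stopped,

$$\begin{aligned}
-\nabla s\cdot G&\ge cA/\delta&&\text{at distance more than }w\text{ from the stations},\\
-\nabla s\cdot G&\le-cA/\delta&&\text{within }w/2\text{ of a station},\\
|G|&\le CA/w&&\text{within }c\delta\text{ of a station},\\
-\nabla R\cdot G&=-4AR/\delta^2+O(\sqrt R\,\mathcal E/\delta).
\end{aligned}\tag{A.14}$$

Distances to stations are measured in $s$. For $R\ge R_*/10$ the last expression is negative and of order $\mathcal E$, up to logarithmic factors.

Apply Azuma's inequality to the centred increments of $s$ and $R$ for the stopped process. With probability tending to one, the following holds simultaneously for all runs of consecutive steps within a burst or a quiet phase. If the run has $l$ steps and the increments are bounded by $B$, the sum of the centred increments is $\lesssim B\sqrt l$.

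Suppose that the conditional mean increments in such a run have one sign and size at least $D$. The variable then moves in that direction by at least $Dl/2$, less a *setback* that is $\lesssim B^2/D$.

In a quiet step $|x_{n+1}-x_n|\lesssim\gamma$, which is $o(w)$. The second order terms in the increments of $s$ and $R$ are $\lesssim\gamma^2/\delta$ and $\lesssim\gamma^2$. By (A.13) they are negligible beside the drifts in (A.14). Up to logarithmic factors, the setbacks are at most

$$\gamma\delta/A\quad\text{for }s,\qquad\gamma R_*/\mathcal E\quad\text{for }R,$$

and so they are $o(w)$ and $o(R_*)$. Also $\tau A/\delta\gg\delta$ and $\tau\mathcal E\gg R_*$, by powers of $n$. A quiet phase therefore has the following effects.

- If $R\le3R_*/4$ at its beginning, then $R<R_*$ throughout and $R\le R_*/4$ at its end.
- The estimate cannot cross, in the forward direction, the interval of radius $w/2$ around a station.
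- From a position more than $2w$ beyond a station, the estimate advances until it is within $w$ of the next station, or else advances by much more than $\delta$.
- Having come within $w$ of a station, the estimate never falls more than $2w$ behind it.

In a burst, the sum of the squared step bounds is $\lesssim\ell^2$. Thus $R$ rises by

$$\lesssim\ell\sqrt{R_*}+\ell^2+\ell^2\mathcal E/\theta,$$

which is $o(R_*)$. Similarly, $s$ changes by its first order drift plus an amount $\lesssim\ell$. Within $c\delta$ of a station the total drift is $\lesssim(\ell^2/\theta)(A/w)$, which is $o(w)$. Elsewhere the drift is forward.

Hence a burst moves the estimate back by at most $o(\delta)$, and cannot carry it from one station to another. If the burst starts within $c\delta/2$ of a station, the change in $s$ equals the component of the normal displacement along $\nabla s$, plus $o(\ell)$. With conditional probability at least $1/3$, this component exceeds a small constant times $\ell$. The change in $s$ then exceeds $4w$.

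*Step 5. Progress.* By induction, $R\le R_*/2$ at the beginning of every cycle, and the bound $R_*$ is never reached.

At the beginning of a cycle, let the *position* be the number of the last mark at or before $s+2w$. By Step 4 it does not decrease from one cycle to the next.

If that mark is not a station, or if the estimate is more than $c\delta/2$ beyond it, the position increases during the cycle. In the remaining case it increases whenever the burst advances $s$ by more than $4w$. The favourable normal displacement has conditional probability at least $1/3$. By Azuma's inequality, with probability tending to one, the position has therefore increased by at least $l/4-k_0$ after $l$ cycles, for every $l$ up to the stopping time.

On the other hand, only a bounded number of stations can be passed in one cycle. The numbers of marks and of stations up to a given lap are both $\asymp\delta^{-\nu}$. It follows that $\delta^{-\nu}\asymp k$ in cycle $k$, with constants independent of $k_0$. For large $k_0$ the second stopping rule is thus never met either.

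With probability tending to one, the estimate consequently stays in the tube and runs through all the remaining laps. Its steps tend to zero and the slides converge to $S$, so every point of $S$ is a cluster point. On $S$ the function $P$ takes every value in $[0,1]$, and $\nabla P\ne0$ at the interior points of $S$. ∎
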